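\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xb}{\bar{x}}
\newcommand{\xs}{\bar{x}_{\Sigma'}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}~}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Argmin}{Argmin}

\title{A Short Proof of the Recovery Guarantees of Unsupervised Neural Networks trained with Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buskulic, Fadili and Qu\'eau obtained convergence and recovery guarantees for a neural network trained by gradient descent on a linear inverse problem, for any smooth loss that satisfies a Kurdyka-\L ojasiewicz inequality. We give a short and self-contained proof of their theorem. One differential inequality, valid along the segments that join the iterates, confines the parameters and yields both convergence rates and the error bound needed for recovery. The desingularizing function need not be concave. The proof also improves the constants, and it uses neither boundedness of the iterates nor convexity of the loss. We state two rank conditions that the original proof uses tacitly, and show that the theorem fails if either is omitted.
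\end{abstract}

\noindent\textbf{Keywords:} Inverse problems, Deep Inverse Prior, Gradient descent, Kurdyka-\L ojasiewicz inequality

\section{Introduction}

\head{Problem statement.}
A signal $\xb\in\R^n$ is to be estimated from
\[
y=A\xb+\varepsilon\in\R^m,
\]
where $A\neq0$ is a known matrix and $\varepsilon$ is noise. In the Deep Image Prior approach~\cite{UVL}, the estimate is the output $g(\theta)$ of a neural network with a fixed input. Given a loss $\ell:\R^m\to\R_+$ that penalizes the misfit with $y$, the weights $\theta\in\R^p$ are trained by
\begin{equation}\label{eq:gd}
\theta_{\tau+1}=\theta_\tau-\gamma\nabla F(\theta_\tau),\qquad F(\theta)=\ell(Ag(\theta)).
\end{equation}
The main theorem of Buskulic, Fadili and Qu\'eau~\cite{BFQ} concerns losses that satisfy a Kurdyka-\L ojasiewicz (KL) inequality with a desingularizing function $\psi$. Under a condition on $\theta_0$, it bounds the loss, the distance from $\theta_\tau$ to its limit, and the reconstruction error, all in terms of $\psi$. Our purpose is to simplify its proof.

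\head{Literature overview.}
For the gradient flow, such estimates are classical. Differentiating $\psi\circ F$ along the flow bounds its length~\cite{Loj,Kur}, and differentiating $\Psi\circ F$, where $\Psi'=-(\psi')^2$, gives the rate~\cite{CF}. The length bound extends to curves that obey an angle condition~\cite{AMA,BBJ}. Conditions imposed only on a ball around the initial point appear in~\cite{OS,Cha,DMP}, the last of which allows a general $\psi$ for flows and for the proximal point method. The flow version of the recovery theorem is in~\cite{BFQflow}.

For gradient descent, the shortest argument we know combines the descent lemma with \emph{concavity} of $\psi$; see Frankel, Garrigos and Peypouquet~\cite[Theorem~5]{FGP} and Josz and Ouyang~\cite[Lemma~3]{JO}. It does not give the theorem of~\cite{BFQ}, where $\psi$ need not be concave (see Section~\ref{sec:disc}). The only proof of that theorem known to us is the original one. It adds to the descent lemma a Lyapunov sequence, two applications of the mean value theorem and a gradient estimate at the intermediate point. It also imports two statements from~\cite{BFQflow} and an error bound for convex functions from~\cite{BNPS}.

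\head{Contributions.}
We join the iterates by segments and run the classical argument for the flow on the resulting polygon. This works because, for any two vectors $a,b$,
\begin{equation}\label{eq:ab}
\langle a,b\rangle\geq M^2-M\norm{a-b},\qquad M=\max(\norm a,\norm b).
\end{equation}
(By symmetry let $M=\norm a$, and apply Cauchy-Schwarz to $\langle a,b\rangle=\norm a^2-\langle a,a-b\rangle$.) We take for $a$ the gradient at the moving point, which the KL inequality controls, and for $b$ the gradient at the last iterate, which sets the speed. The one quantity $M$ then serves both purposes. The outcome is a single lemma, which we apply to $F$ for convergence and to $\ell$ for recovery. Section~\ref{sec:main} states the theorem and compares it with the original. Appendix~\ref{sec:proofs} contains the whole proof, which relies on no cited result.

\section{Preliminaries}

\subsection{General Notations}

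Vectors carry the Euclidean norm and matrices the spectral norm, and $\B(z,r)$ is a closed ball. The network is
\[
g(\theta)=W^{(H)}\phi\bigl(W^{(H-1)}\cdots\phi(W^{(1)}u)\bigr),
\]
where the input $u$ is fixed, the activation $\phi$ acts entrywise, and $\theta$ lists the entries of all the matrices $W^{(i)}$. Its Jacobian is $J(\theta)\in\R^{n\times p}$. We write $x_\tau=g(\theta_\tau)$ and $y_\tau=Ax_\tau$. Let $\sigma_A$ be the smallest non-zero singular value of $A$, and let
\[
\sigma_0=\min_{\norm x=1}\norm{J(\theta_0)^\top x}.
\]
For a compact set $\Sigma\subset\R^n$, $\xb_\Sigma$ is a point of $\Sigma$ nearest to $\xb$. Following~\cite{BFQflow}, the tangent cone $T_\Sigma(x)$ is the closed convex cone generated by $\Sigma-x$. For a cone $K$, we put $\lambda_{\min}(A;K)=\inf\{\norm{Az}:z\in K,\ \norm z=1\}$.

\subsection{KL inequality}

\begin{definition}
A \emph{desingularizing function} is a continuous, strictly increasing $\psi:[0,r_0[\,\to\R_+$ that vanishes at $0$ and is $C^1$ on $]0,r_0[$. A $C^1$ function $f\geq0$ belongs to $\mathrm{KL}_\psi(r_0)$ if
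\[
\psi'(f(z))\norm{\nabla f(z)}\geq1\qquad\text{whenever }0<f(z)<r_0.
\]
\end{definition}

We fix a primitive $\Psi$ of $-(\psi')^2$ on $]0,r_0[$. It is strictly decreasing. By convention, $\Psi(0)=+\infty$, and $\Psi^{-1}(\xi)=0$ for $\xi\geq\sup_{]0,r_0[}\Psi$. Thus $\Psi^{-1}$ is non-increasing and tends to $0$ at $+\infty$.

\section{Recovery Guarantees with Gradient Descent}\label{sec:main}

\subsection{Main Assumptions}

Fix $\theta_0$ with $\sigma_0>0$, and a finite radius $R>0$ such that
\begin{equation}\label{eq:R}
2R\,\Lip_{\B(\theta_0,R)}(J)\leq\sigma_0 .
\end{equation}
We assume the following.
\begin{itemize}
\item[\textbf{A-1.}] $\ell$ is $C^1$, and $\nabla\ell$ is Lipschitz on bounded sets.
\item[\textbf{A-2.}] $\ell\in\mathrm{KL}_\psi(r_0)$ for some $r_0>\ell(y_0)$.
\item[\textbf{A-3.}] $\min\ell=0$.
\item[\textbf{A-4.}] $\phi$ is $C^1$, and $\phi'$ is bounded and Lipschitz.
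\item[\textbf{A-R.}] $\nabla\ell(Ag(\theta))\in\ran A$ for all $\theta\in\B(\theta_0,R)$.
\end{itemize}
A-1 to A-4 are taken from~\cite{BFQ}. The range condition A-R is explicit in~\cite[Section~3.1]{BFQflow} and tacit in~\cite{BFQ}; see Section~\ref{sec:disc}. It holds if $A$ is onto, and it holds for the squared error if $y\in\ran A$. By A-1, A-4 and the chain rule, $J$ and $\nabla F$ are Lipschitz on bounded sets.

\subsection{Deterministic Results}

\begin{theorem}\label{thm:main}
Under the assumptions above, let $(\theta_\tau)_{\tau\in\N}$ follow~\eqref{eq:gd}. Let $L>0$ be a Lipschitz constant of $\nabla F$, either on $\B(\theta_0,R)$ or on a convex set containing the iterates, and suppose that $\gamma\in\,]0,1/L]$. Put $\kappa=1-\gamma L/2$, choose any $\nu_1\geq1/\kappa$ and $\nu_2\geq1/(\gamma\kappa)$, and set
\[
R'=\frac{2\nu_1\psi(\ell(y_0))}{\sigma_A\sigma_0},\qquad
\xi_\tau=\frac{\sigma_A^2\sigma_0^2}{4\nu_2}\,\tau+\Psi(\ell(y_0)).
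\]
If $R'<R$, the following statements hold.
\begin{itemize}
\item[(i)] The loss tends to $0$, the iterates converge to a global minimizer $\theta_\infty$ of $F$, and for all $\tau\in\N$,
\begin{equation}\label{eq:rates}
\ell(y_\tau)\leq\Psi^{-1}(\xi_\tau),\qquad
\norm{\theta_\tau-\theta_\infty}\leq\frac{2\nu_1}{\sigma_A\sigma_0}\,\psi\bigl(\Psi^{-1}(\xi_\tau)\bigr).
\end{equation}
\item[(ii)] Let $\Sigma'=g\bigl(\B(0,R'+\norm{\theta_0})\bigr)$. If $\Argmin\ell=\{y\}$ and $\ker A\cap T_{\Sigma'}(\xs)=\{0\}$, then $\lambda=\lambda_{\min}(A;T_{\Sigma'}(\xs))$ is positive, and for all $\tau\in\N$,
\begin{equation}\label{eq:rec}
\norm{x_\tau-\xb}\leq\frac{\psi\bigl(\Psi^{-1}(\xi_\tau)\bigr)}{\lambda}
+\Bigl(1+\frac{\norm A}{\lambda}\Bigr)\dist(\xb,\Sigma')+\frac{\norm\varepsilon}{\lambda}.
\end{equation}
\end{itemize}
\end{theorem}

\subsection{Discussion and Consequences}\label{sec:disc}

Nothing in this subsection is used in the proof.

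\head{The original statement.}
The theorem of~\cite{BFQ} is the case
\[
\nu_1=\frac{1+\gamma L}{\kappa},\qquad \nu_2=\frac{(1+\gamma L)^2}{\gamma\kappa},
\]
with equality in~\eqref{eq:R}.\footnote{If $J$ is constant, the radius of~\cite{BFQ} is infinite. Since their $\nu_1$ is at most $4$, any finite $R>8\psi(\ell(y_0))/(\sigma_A\sigma_0)$ can be used instead. Also, \cite{BFQ} does not specify a notion of tangent cone. The choice is immaterial: replacing $W^{(H)}$ by $QW^{(H)}$ with $\norm Q\leq1$ does not increase $\norm\theta$, so $\Sigma'$ is a ball, and on convex sets the usual notions agree.}
Theorem~\ref{thm:main} shows that the factors $1+\gamma L$ can be dropped. In~\cite{BFQ} the iterates are assumed bounded, and $L$ refers to a ball that contains them. That choice of $L$ is allowed here. So is a Lipschitz constant on $\B(\theta_0,R)$, which always exists and does not depend on $\gamma$, so boundedness becomes a conclusion. Part~(ii) no longer requires $\ell$ to be convex.

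\head{The two rank conditions.}
The proof in~\cite{BFQ} uses the bound $\norm{J^\top A^\top\nabla\ell}\geq\sigma_{\min}(J)\sigma_A\norm{\nabla\ell}$. We justify it by A-R and by reading the hypothesis $\sigma_{\min}(J(\theta_0))>0$ as $\sigma_0>0$, which says that $J(\theta_0)$ is onto. The two conditions have no other role. The printed statement omits A-R and defines $\sigma_{\min}$ as the smallest \emph{non-zero} singular value. Taken literally, it is false.

Indeed, let $n\in\{1,2\}$ and let $A:\R^n\to\R^2$ be the canonical inclusion. Take the linear two-layer network $g(v,w)=wv$ on $\R^n\times\R$, with $\theta_0=(e_1,0)$, and let $y=e_2/20$, $\ell=\frac12\norm{\cdot-y}^2$ and $\psi(s)=\sqrt{2s}$. The Jacobian $J=[\,wI_n\ \ v\,]$ has Lipschitz constant $1$, and all non-zero singular values of $A$ and $J(\theta_0)$ equal $1$. The radii of~\cite{BFQ} therefore satisfy $R'\leq2/5<1/2=R$. Yet $\nabla F(\theta_0)=0$, so the iterates never move and the loss stays positive. For $n=1$ only A-R fails, and for $n=2$ only the surjectivity of $J(\theta_0)$ fails.

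\head{Concavity is a real restriction.}
The Cauchy loss $\ell(v)=\log(1+\norm{v-y}^2)$ satisfies the KL inequality with equality for $\psi(s)=\sqrt{e^s-1}$, which is not concave. Any concave desingularizing function $\chi$ of this loss obeys
\[
\chi(s)\geq s\chi'(s)\geq s\psi'(s)\geq\tfrac s2\,\psi(s).
\]
Replacing $\psi$ by $\chi$ thus multiplies $R'$ by at least $\ell(y_0)/2$, which can be arbitrarily large.

\head{Where the proof becomes simpler.}
The earlier proofs first integrate along a step, which gives the descent lemma. They must then turn an increment of $F$ into increments of $\psi\circ F$ and $\Psi\circ F$, by concavity in~\cite{FGP,JO} and by the mean value theorem in~\cite{BFQ}. We keep from~\cite{BFQ} the idea of using the KL inequality between iterates, but~\eqref{eq:ab} lets us multiply by $\psi'$ or $(\psi')^2$ \emph{before} integrating. The conversion step disappears, and the constant $\kappa$ of the concave case is obtained for every $\psi$. Moreover, a polygon cannot jump out of a ball, so confinement reduces to looking at the first exit time, as for the flow.

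\section{Conclusion and Future Work}

The recovery guarantees for gradient descent follow from the argument for the gradient flow, applied to the polygon through the iterates. Discretization costs only the factor $1-\gamma L/2$. The proof uses $\gamma\leq1/L$, the range considered in~\cite{BFQ}, to make the loss decrease along each whole segment. It would be interesting to have an equally direct treatment of $1/L<\gamma<2/L$.

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005), 531--547.

\bibitem{BBJ} P. B\'egout, J. Bolte, M. A. Jendoubi. On damped second-order gradient systems. \emph{J. Differential Equations} 259 (2015). arXiv:1411.8005.

\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet, B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. \emph{Math. Program.} 165 (2017), 471--507.

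\bibitem{BFQ} N. Buskulic, J. Fadili, Y. Qu\'eau. Recovery guarantees of unsupervised neural networks for inverse problems trained with gradient descent. arXiv:2403.05395 (2024).

\bibitem{BFQflow} N. Buskulic, J. Fadili, Y. Qu\'eau. Convergence and recovery guarantees of unsupervised neural networks for inverse problems. \emph{J. Math. Imaging Vision} 66 (2024). arXiv:2309.12128.

\bibitem{Cha} S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462 (2022).

\bibitem{CF} R. Chill, A. Fiorenza. Convergence and decay rate to equilibrium of bounded solutions of quasilinear parabolic equations. \emph{J. Differential Equations} 228 (2006), 611--632.

\bibitem{DMP} L. Dello Schiavo, J. Maas, F. Pedrotti. Local conditions for global convergence of gradient flows and proximal point sequences in metric spaces. arXiv:2304.05239 (2023).

\bibitem{FGP} P. Frankel, G. Garrigos, J. Peypouquet. Splitting methods with variable metric for K\L{} functions and general convergence rates. arXiv:1405.1357 (2014).

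\bibitem{JO} C. Josz, W. Ouyang. Reachability of gradient descent. arXiv:2509.12165 (2025).

\bibitem{Kur} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48 (1998), 769--783.

\bibitem{Loj} S. \L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Univ. Bologna (1984), 115--117.

\bibitem{OS} S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? \emph{Proc. ICML} (2019).

\bibitem{UVL} D. Ulyanov, A. Vedaldi, V. Lempitsky. Deep image prior. \emph{Int. J. Comput. Vis.} 128 (2020), 1867--1888.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Gradient Descent under a Local KL Inequality}

\begin{lemma}\label{lem}
Let $f\geq0$ be a $C^1$ function on a Euclidean space, and let $c,\rho,L>0$, $\gamma\in\,]0,1/L]$ and $\kappa=1-\gamma L/2$. Let $z_{\tau+1}=z_\tau-\gamma\nabla f(z_\tau)$, where $f(z_0)<r_0$, and put $B=\B(z_0,\rho)$. Suppose that
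\begin{itemize}
\item[(a)] $\nabla f$ is $L$-Lipschitz on $B\cap[z_\tau,z_{\tau+1}]$ for every $\tau$;
\item[(b)] $\psi'(f(z))\norm{\nabla f(z)}\geq c$ for all $z\in B$ with $0<f(z)<r_0$;
\item[(c)] $\psi(f(z_0))<c\kappa\rho$.
\end{itemize}
Then $(z_\tau)$ converges to a zero $z_\infty$ of $f$, and for $\tau\in\N$ and $\tau\leq j\leq\infty$,
\begin{equation}\label{eq:lem}
f(z_\tau)\leq\Psi^{-1}\bigl(\Psi(f(z_0))+c^2\gamma\kappa\tau\bigr),\qquad
c\kappa\norm{z_j-z_\tau}\leq\psi(f(z_\tau)).
\end{equation}
\end{lemma}

\begin{proof}
For $\tau\in\N$ and $s\in[0,1]$, put $z(\tau+s)=z_\tau-s\gamma\nabla f(z_\tau)$, and let $E(t)=f(z(t))$. Let $T\in\,]0,\infty]$ be the first time at which $\norm{z(t)-z_0}=\rho$.

For $t=\tau+s<T$ with $0<s<1$, apply~\eqref{eq:ab} to $a=\nabla f(z(t))$ and $b=\nabla f(z_\tau)$. By~(a), $\norm{a-b}\leq\gamma Ls\norm b\leq\gamma LsM$, so
\begin{equation}\label{eq:key}
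-E'(t)=\gamma\langle a,b\rangle\geq\gamma(1-\gamma Ls)M^2 .
\end{equation}
Hence, up to time $T$, on each step either $z$ is constant (if $b=0$) or $E$ strictly decreases. In particular $E<r_0$, and $E(t)>0$ whenever $b\neq0$. Where $E(t)>0$, (b) gives $\psi'(E(t))M\geq c$. Also $\gamma M\geq\gamma\norm b=\norm{z'(t)}$. Multiplying~\eqref{eq:key} by $\psi'(E(t))$ and by $\psi'(E(t))^2$ therefore gives, at such times,
\begin{equation}\label{eq:two}
-(\psi\circ E)'(t)\geq c\,(1-\gamma Ls)\norm{z'(t)},\qquad
(\Psi\circ E)'(t)\geq c^2\gamma\,(1-\gamma Ls).
\end{equation}

The speed $\norm{z'}$ is constant on each step, and the mean of $1-\gamma Ls$ over any interval $[0,h]$ with $0<h\leq1$ is at least $\kappa$. Integrating the first inequality over the steps on which $z$ moves, we get
\begin{equation}\label{eq:len}
c\kappa\norm{z(t)-z_\tau}\leq c\kappa\int_\tau^t\norm{z'}\leq\psi(E(\tau))-\psi(E(t))\leq\psi(f(z_\tau))
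\end{equation}
for every integer $\tau\leq T$ and every finite $t\in[\tau,T]$. If $T$ were finite, the choice $\tau=0$, $t=T$ would contradict~(c). So $T=\infty$.

If $E(\tau)>0$, integrating the second inequality in~\eqref{eq:two} over $[0,\tau]$ gives $\Psi(E(\tau))\geq\Psi(E(0))+c^2\gamma\kappa\tau$. This is the first bound in~\eqref{eq:lem}, which is trivial if $E(\tau)=0$. Thus $f(z_\tau)\to0$. By~\eqref{eq:len}, $(z_\tau)$ is then a Cauchy sequence, and its limit is a zero of $f$. The second bound is~\eqref{eq:len} with $t=j$, or with $t\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) Put $c=\sigma_A\sigma_0/2$ and let $\theta\in\B(\theta_0,R)$. By~\eqref{eq:R}, $\norm{J(\theta)-J(\theta_0)}\leq\sigma_0/2$, so $\norm{J(\theta)^\top x}\geq\sigma_0\norm x/2$ for all $x$. Since $\norm{A^\top v}\geq\sigma_A\norm v$ for $v\in\ran A$, A-R gives
\[
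\norm{\nabla F(\theta)}=\norm{J(\theta)^\top A^\top\nabla\ell(Ag(\theta))}\geq c\,\norm{\nabla\ell(Ag(\theta))}.
\]
Apply Lemma~\ref{lem} with $f=F$, $z_0=\theta_0$ and $\rho=R$. Condition~(a) holds by the choice of $L$, and (b) follows from the last display and A-2. Condition~(c) holds because $\psi(F(\theta_0))=cR'/\nu_1<c\kappa R$. Since $\gamma\kappa\geq1/\nu_2$ and $1/\kappa\leq\nu_1$, the bounds~\eqref{eq:lem} give~\eqref{eq:rates}, which proves~(i). They also give $\norm{\theta_j-\theta_0}\leq R'$ for all $j$.

\medskip
(ii) Fix $\tau$. Apply Lemma~\ref{lem} again, now with $f=\ell$, $z_0=y_\tau$, $c=1$ and $\rho=2\psi(\ell(y_\tau))+1$. Use a Lipschitz constant $L'>0$ of $\nabla\ell$ on $\B(y_\tau,\rho)$ and any step $\gamma'\in\,]0,1/L']$. Here $\ell(y_\tau)\leq\ell(y_0)<r_0$ by~(i), condition~(b) is A-2, and (c) holds because $1-\gamma'L'/2\geq1/2$. The only zero of $\ell$ is $y$, so $(1-\gamma'L'/2)\norm{y-y_\tau}\leq\psi(\ell(y_\tau))$. Letting $\gamma'\to0$, we recover the classical error bound (compare~\cite{BNPS} and~\cite[Remark~4.3]{DMP})
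\begin{equation}\label{eq:eb}
\norm{y_\tau-y}\leq\psi(\ell(y_\tau))\leq\psi\bigl(\Psi^{-1}(\xi_\tau)\bigr).
\end{equation}
The unit vectors of $T_{\Sigma'}(\xs)$ form a compact set that misses $\ker A$, so $\lambda>0$. Since $\norm{\theta_\tau-\theta_0}\leq R'$, we have $x_\tau\in\Sigma'$ and hence $x_\tau-\xs\in T_{\Sigma'}(\xs)$. As $A(x_\tau-\xs)=(y_\tau-y)+\varepsilon+A(\xb-\xs)$, it follows that
\begin{align*}
\norm{x_\tau-\xb}&\leq\frac{\norm{A(x_\tau-\xs)}}{\lambda}+\dist(\xb,\Sigma')\\
&\leq\frac{\norm{y_\tau-y}+\norm\varepsilon+\norm A\dist(\xb,\Sigma')}{\lambda}+\dist(\xb,\Sigma').
\end{align*}
Together with~\eqref{eq:eb}, this is~\eqref{eq:rec}.
\end{proof}

\end{document}
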